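\documentclass[conference,onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{cite,amssymb,amsmath}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\aL}{\alpha_{\mathsf{L}}}
\newcommand{\aH}{\alpha_{\mathsf{H}}}
\newcommand{\ciid}{C_{\mathrm{IID}}}
\newcommand{\cfb}{C_{\mathrm{FB}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Shannon Capacity of Signal Transduction for Many Receptors at a Finite Time Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cell reads a chemical signal through many receptors exposed to the same concentration. For a fixed number $n$ of identical two-state receptors with binary input, Thomas and Eckford showed that the capacity tends to $n$ times that of one receptor as the time step $\tau\to0$. We determine the small-$\tau$ capacity of the discrete-time model uniformly in $n$, for any compact alphabet of positive binding rates. With or without feedback, it equals $F(n\tau)/\tau$ up to a relative error $O(\tau^{1/3})$, where $F$ is a single-letter expression, and IID inputs attain it to the same accuracy. In particular, as $\tau\to0$ the $n$-fold law holds if and only if $n\tau\to0$. For fixed $\tau$ and an interval alphabet, we show that the capacity per step of $n\to\infty$ independent receptors is $\frac12\log(n\tau/2\pi e)+\log\Lambda+o(1)$, with or without feedback, where $\Lambda$ is the spectral radius of an explicit operator. In this limit IID inputs fall short by a positive constant.
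\end{abstract}

\section{Introduction}

Cells sense their surroundings through {\em receptors}, membrane proteins that capture and release signaling molecules called {\em ligands}. Since the rate of capture depends on the ligand concentration, the receptors form a noisy channel with memory. Its capacity limits what any later stage of {\em signal transduction} can learn about the signal.

The standard example is the cyclic adenosine monophosphate (cAMP) receptor of \textit{Dictyostelium}. Thomas and Eckford modeled one such receptor as a two-state Markov channel with time step $\tau$, the BIND channel, and found its capacity \cite{TE-single}. In \cite{TE-multi} they considered $n$ receptors with binary input. They showed that, for fixed $n$ and $\tau\to0$, (1) the capacity is $nC_1$, where $C_1$ is the limiting capacity of one receptor, and (2) IID inputs are optimal. Their channel lets at most one receptor in the whole cell switch in each step. With about 80,000 receptors \cite{TE-multi} and a release rate near $1\,\mathrm{s}^{-1}$ \cite{TE-single}, this requires a step shorter than about $12\,\mu$s.

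Several other results concern receptor populations; see \cite{Gohari} for a survey. Tahmasbi and Fekri \cite{TF} studied $n$ independent, individually observed receptors at a fixed time step. They proved that the best IID input needs at most $(n+4)/2$ values, and noted that the single-receptor argument against feedback fails for $n>1$. Einolghozati, Sardari and Fekri \cite{ESF} treated receptors that reset or equilibrate between symbols. The channel is then memoryless, and Jeffreys' prior \cite{CB94} is optimal for large $n$. Later work covers multi-state receptors with one input-sensitive transition \cite{ET18} and a linear noise approximation for populations \cite{HET}. The Markov models are unit output memory, or POST, channels. Their feedback capacity is described in \cite{ChenBerger}, and is known to equal the capacity without feedback for certain classes \cite{PAW,ZCW}.

Here we let $n$ and $\tau$ vary together. Our main result (Proposition~\ref{prop:uniform}) is that the IID capacity, the capacity and the feedback capacity all equal
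\[
\frac{F(n\tau)}{\tau}\,\bigl(1+O(\tau^{1/3})\bigr)\qquad\text{as }\tau\to0,\text{ uniformly in }n,
\]
for any compact alphabet of positive binding rates. This holds for the channel of \cite{TE-multi} throughout its range of definition. It also holds for independent receptors that may switch simultaneously, whether or not they can be told apart; each channel has its own $F$. The theorem of \cite{TE-multi} is the case of fixed $n$, since $F(\lambda)\sim C_1\lambda$ as $\lambda\to0$. Its two conclusions turn out to have different ranges: (2) needs only $\tau\to0$, while (1) also needs $n\tau\to0$.

Our second result (Proposition~\ref{prop:fixed}) treats independent receptors with fixed $\tau$, an interval alphabet and $n\to\infty$. It gives all three capacities up to an additive $o(1)$. The gain from feedback still vanishes, but conclusion (2) fails.

\section{System model}

\subsection{Model for a single receptor}

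A receptor is either unbound or bound. By mass action its binding rate is proportional to the concentration, so we take the binding rate $x$ itself as the input. Throughout, $0<\aL<\aH$, the release rate is $\beta>0$, and the input alphabet is a closed set $\cX$ with $\{\aL,\aH\}\subseteq\cX\subseteq[\aL,\aH]$. As in \cite{TE-multi}, one step has transition matrix
\begin{equation}\label{eq:single}
\begin{bmatrix}1-\tau x&\tau x\\ \tau\beta&1-\tau\beta\end{bmatrix},\qquad \tau\max(\aH,\beta)<1 .
\end{equation}
Logarithms are natural. For $X$ with law $P$ on $\cX$, put
\[
m_P=\E X,\qquad u_P=\frac{\beta}{\beta+m_P},\qquad \Psi(P)=\E[X\log X]-m_P\log m_P .
\]
Under IID input, $u_P$ is the equilibrium probability of being unbound. The function $\Psi$ is concave, and $0\le\Psi(P)\le\Var(X)/m_P$. Define
\[
C_1=\max_P u_P\Psi(P)>0 .
\]
Since $x\log x$ is convex, the maximum is attained on $\{\aL,\aH\}$. Thus $C_1$ is the single-receptor capacity that appears in \cite{TE-multi}.

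\subsection{Multiple receptors}

Write $\lambda=n\tau$ and $\ell=\min(1,\lambda)$. Let $U_i\in\{0,1/n,\dots,1\}$ be the fraction of unbound receptors after step $i$, with $U_0$ fixed and known. Suppose the receptors follow \eqref{eq:single} independently. Given the past, with $U_{i-1}=u$ and input $X_i=x$, the numbers of bindings and releases are independent:
\begin{equation}\label{eq:binom}
B_i\sim\Bin(nu,\tau x),\qquad R_i\sim\Bin(n(1-u),\tau\beta),\qquad U_i=u-(B_i-R_i)/n .
\end{equation}
We consider three channels.
\begin{itemize}
\item The {\em counting channel} ($\sigma=1$) has output $Y_i=B_i-R_i$. Equivalently, the receiver sees the number of bound receptors.
\item The {\em labeled channel} ($\sigma=0$) has output $Y_i=(B_i,R_i)$. This is a sufficient statistic when every receptor is observed, as in \cite{TF}.
\item The {\em one-jump channel} is the channel $\mathrm{BIND}^n$ of \cite{TE-multi}, which keeps the terms of the counting channel that are of first order in $\tau$. Here $Y_i=1$ with probability $\lambda ux$, $Y_i=-1$ with probability $\lambda\beta(1-u)$, and $Y_i=0$ otherwise; $U_i=u-Y_i/n$. It is defined for $\lambda\max(\aH,\beta)<1$.
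\end{itemize}
The phrase {\em independent receptors} will refer to the first two. In all three channels, the next state $U'$ satisfies
\begin{equation}\label{eq:moments}
\E[U'|u,x]=T(u,x):=u+\tau d(u,x),\qquad \Var(U'|u,x)\le\frac{\tau\max(\aH,\beta)}{n},
\end{equation}
where $d(u,x)=\beta(1-u)-ux$ is the drift.

Following \cite{TE-single,TE-multi}, we define capacities through information rates, in nats per unit time:
\[
C=\limsup_{M\to\infty}\frac{\sup I(X^M;Y^M)}{M\tau},\qquad
\cfb=\limsup_{M\to\infty}\frac{\sup\sum_{i=1}^M I(X^i;Y_i|Y^{i-1})}{M\tau}.
\]
The first supremum is over inputs without feedback, and the second is over inputs that may depend on past outputs. With $\ciid$ the supremum of the rates of IID inputs, $\ciid\le C\le\cfb$.

\section{Results}

\subsection{Reduction to a single time step}

Let $I_n(u,P)$ be the mutual information $I(X;Y)$ of one step from state $u$ with $X\sim P$. Call a law of $(U,X,Y,U')$ {\em stationary} if $(Y,U')$ is generated from $(U,X)$ by the channel and $U'$ has the same law as $U$. Write $P_U$ for the conditional law of $X$ given $U$. The following reduction is standard \cite{ChenBerger}.

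\begin{lemma}\label{lem:single}
Some stationary law satisfies $\tau\cfb\le\E I_n(U,P_U)$. The IID input with marginal $P$ has rate $\E I_n(U,P)$ per step, computed under the unique stationary law in which $X\sim P$ is independent of $U$.
\end{lemma}
\begin{IEEEproof}
Since $U_{i-1}$ is a function of $Y^{i-1}$,
\[
I(X^i;Y_i|Y^{i-1})\le H(Y_i|U_{i-1})-H(Y_i|U_{i-1},X_i).
\]
The right side is a concave, weakly continuous function of the law of $(U_{i-1},X_i)$. Average these laws over $1\le i\le M$. The resulting laws of $U$ and $U'$ differ by at most $1/M$ in total variation, so every weak limit point is stationary. This proves the bound. For IID input the inequality is an equality and $(U_i)$ is an irreducible Markov chain, which proves the second statement.
\end{IEEEproof}

From here to the end of Section~\ref{sec:uniform} we assume $\tau(\aH+\beta)\le\frac12$. The letter $K$ denotes positive constants that depend only on $\aL,\aH,\beta$ and may change from line to line. Let
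\[
u_-=\frac{\beta}{\beta+\aH},\qquad u_+=\frac{\beta}{\beta+\aL},\qquad \cU=\Bigl[\frac{u_-}2,\frac{1+u_+}2\Bigr],\qquad \eta=\tau+\frac1n .
\]
With feedback, the state need not concentrate near one value. However, its mean drift must nearly vanish in every region that it visits.

\begin{lemma}\label{lem:drift}
Every stationary law satisfies $\Pr(U\notin\cU)\le K/n$, and for every Lipschitz function $\theta$ on $[0,1]$,
\begin{equation}\label{eq:drift}
\bigl|\E[\theta(U)\,d(U,X)]\bigr|\le K\eta\,\mathrm{Lip}(\theta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $f'=\theta$. Then $\E f(U')=\E f(U)$, and \eqref{eq:moments} gives $\E(U'-U)^2\le K\tau\eta$. Expanding $f(U')$ about $U$ and dividing by $\tau$ proves \eqref{eq:drift}.

Next let $f(u)=\dist(u,[u_-,u_+])^2$, a convex function whose derivative is $2$-Lipschitz. The point $T(u,x)$ is a convex combination of $u$ and $\beta/(\beta+x)\in[u_-,u_+]$, with weight $\tau(\beta+x)$ on the latter. Hence $f(T(u,x))\le(1-\tau\beta)f(u)$. Expanding about $T(U,X)$ gives
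\[
\E f(U)=\E f(U')\le(1-\tau\beta)\E f(U)+K\tau/n .
\]
So $\E f(U)\le K/n$, and Markov's inequality finishes the proof.
\end{IEEEproof}

\subsection{Mutual information of one step}

For independent receptors, $I_n(u,P)=I(X;Z)$ with $Z=B-\sigma R$. For real $u\in[0,1]$, let $\cI(u,P)$ be the same mutual information when the binomial laws \eqref{eq:binom} are replaced by
\[
B\sim\Poi(\lambda uX),\qquad R\sim\Poi(\lambda\beta(1-u)).
\]
For the one-jump channel, let $\cI(u,P)$ be $I_n(u,P)$ itself, whose formula makes sense for real $u$. In each case $\cI$ is concave in $P$ and depends on $(n,\tau)$ only through $\lambda$. Define
\begin{equation}\label{eq:F}
F(\lambda)=\sup_P\ \cI(u_P,P).
\end{equation}

The quantities $I_n$ and $\cI$ can be unbounded as $\lambda\to\infty$. The main step is to show that their difference, and the derivative of $\cI$ in $u$, stay under control for all $\lambda$ and all $P$. We write $\chi^2(Q\|Q')=\sum Q^2/Q'-1$, and use a bound of Zacharovas and Hwang \cite[Theorem 3.4(i)]{ZH}:
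\begin{equation}\label{eq:ZH}
\chi^2\bigl(\Bin(k,p)\,\|\,\Poi(kp)\bigr)\le\frac{2(\sqrt e-1)^2p^2}{(1-p)^3}\qquad(k\ge1,\ 0<p<1).
\end{equation}

\begin{lemma}\label{lem:step}
For each of the three channels and every $P$:
\begin{itemize}
\item[(a)] $|\cI(u,P)-\lambda u\Psi(P)|\le K\lambda^2$ if $\lambda\le1$;
\item[(b)] $|\partial_u\cI(u,P)|\le K\ell$ if $u\in\cU$;
\item[(c)] $|I_n(u,P)-\cI(u,P)|\le K\tau\sqrt\ell$ if $\lambda\le1$ or $u\in\cU$;
\item[(d)] $I_n(u,P)\le K\lambda$ and $\cI(u,P)\le K\lambda$.
\end{itemize}
Wherever $I_n$ appears, $nu$ is an integer.
\end{lemma}
\begin{IEEEproof}
We treat independent receptors first. All the informations vanish at $u=0$, so let $u>0$. Put $s=\lambda u$ and $t=\sigma\lambda\beta(1-u)$. Absorbing $\sigma$ into $R$, the Poisson channel is $Z=B-R$ with $B\sim\Poi(sX)$ and $R\sim\Poi(t)$. Its transition law is
\begin{equation}\label{eq:W}
W_x(z)=e^{-sx-t}(sx)^{z_+}t^{z_-}\sum_{j\ge0}\frac{(sxt)^j}{j!\,(j+|z|)!},
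\end{equation}
where $z_\pm=\max(\pm z,0)$ and the $j$th term corresponds to $\min(B,R)=j$. Let $Q$ be the law of $Z$ and $\iota(x,z)=\log(W_x(z)/Q(z))$, so that $\cI=\E\,\iota(X,Z)$.

{\em (a)} Write $m=m_P$, and let $Q_B$ be the law of $B$. Averaging $D(\Poi(sx)\|\Poi(sm))$ over $x$ gives
\begin{equation}\label{eq:IB}
I(X;B)=s\Psi(P)-D(Q_B\|\Poi(sm)).
\end{equation}
With $X'$ an independent copy of $X$, the last divergence is at most
\[
\chi^2(Q_B\|\Poi(sm))=\E e^{s(X-m)(X'-m)/m}-1\le Ks^2,
\]
because the term linear in $s$ has mean zero. Next, $I(X;B)-I(X;Z)=I(X;\min(B,R)\,|\,Z)$. By \eqref{eq:W}, the conditional probability of $\min(B,R)=j$ given $(z,x)$ is at most $(\aH/\aL)^j$ times the one given $(z,\aL)$. Using the latter as a reference law,
\[
I(X;\min(B,R)\,|\,Z)\le\log(\aH/\aL)\,\E\min(B,R)\le K\,\E[BR]\le K\lambda^2 .
\]

{\em (b)} The sum in \eqref{eq:W} lies between $1/|z|!$ and $e^{sxt}/|z|!$, so
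\begin{equation}\label{eq:iota}
|\iota(x,z)|\le K(s+st+|z|)
\end{equation}
on the support of $Z$. This justifies termwise differentiation. We have $\partial_sW_x(z)=x(W_x(z-1)-W_x(z))$ and $\partial_tW_x(z)=W_x(z+1)-W_x(z)$, and the derivatives of $\iota$ have mean zero. Hence (cf.\ \cite{GSV} for the Poisson channel)
\[
\partial_s\cI=\E[X\Delta],\quad \Delta:=\iota(X,Z+1)-\iota(X,Z),\qquad
\partial_t\cI=\E[\iota(X,Z-1)-\iota(X,Z)].
\]
Also $\partial_u\cI=\lambda\,\partial_s\cI-\sigma\lambda\beta\,\partial_t\cI$, where the $t$-derivative is needed only for $\sigma=1$. For $\lambda\le1$, the claim follows from \eqref{eq:iota}.

Let $\lambda>1$. Since $u\in\cU$, we have $s\ge\lambda/K$, and also $t\ge\lambda/K$ if $\sigma=1$. Write $\Delta=\log\rho-\log\bar\rho$, where
\[
\rho=\frac{W_X(Z+1)}{W_X(Z)},\qquad \bar\rho=\frac{Q(Z+1)}{Q(Z)}=\E[\rho|Z].
\]
If $N\sim\Poi(\mu)$, the $\chi^2$-divergence of the law of $N$ from that of $N-1$ is $\E(N+1)/\mu-1=1/\mu$. Apply this to $B$ and use data processing. With $\varepsilon=1/(s\aL)$, both $r=\rho$ and $r=\bar\rho$ satisfy $\E r\le1$ and $\E r^{-1}\le1+\varepsilon$. Jensen's inequality and $\log^2r\le r+r^{-1}-2$ then give
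\begin{equation}\label{eq:shift}
-\varepsilon\le\E\log r\le0,\qquad \E\log^2r\le\varepsilon .
\end{equation}
Thus $\E\Delta\ge-\varepsilon$ and $\E\Delta^2\le4\varepsilon$. Moreover $\E[\Delta|Z]\le0$, again by Jensen's inequality.

Let $\tilde X$ be the point of $[\aL,\aH]$ nearest to $(Z+t)/s$. It is a function of $Z$, and $\E(X-\tilde X)^2\le(s\aH+t)/s^2\le K/\lambda$. Therefore
\[
|\partial_s\cI|\le|\E[\tilde X\Delta]|+|\E[(X-\tilde X)\Delta]|\le\aH\varepsilon+2\sqrt{K\varepsilon/\lambda}\le K/\lambda .
\]
Shifting $R$ in place of $B$ gives \eqref{eq:shift} for the ratios at $Z-1$, with $\varepsilon=1/t$. So $|\partial_t\cI|\le1/t\le K/\lambda$, which proves (b).

{\em (c)} Let primes refer to the binomial channel with the same input law. By \eqref{eq:ZH}, independence and data processing, $\chi^2(W'_x\|W_x)\le K\tau^2$ for all $x$. We have the identity
\[
I_n=\E'\iota(X,Z)+\bigl[\E D(W'_X\|W_X)-D(Q'\|Q)\bigr].
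\]
The bracket lies between $0$ and $K\tau^2\le K\tau\sqrt\ell$. For any bounded function $c$, put $\xi=\iota(X,Z)+c(X)$. The Cauchy--Schwarz inequality gives
\[
|\E'\iota-\E\iota|=|\E'\xi-\E\xi|\le K\tau\,(\E\xi^2)^{1/2}.
\]
It remains to choose $c$ so that $\E\xi^2\le K\ell$. We use
\begin{equation}\label{eq:chi}
1+\chi^2(W_x\|W_{x'})\le1+\chi^2(\Poi(sx)\|\Poi(sx'))=e^{s(x-x')^2/x'},
\end{equation}
together with the convexity of $\chi^2$ in its second argument. For $\lambda\le1$ take $c=0$; then
\[
\E\iota^2\le\E[e^\iota+e^{-\iota}-2]=\E\chi^2(W_X\|Q)\le K\lambda .
\]

For $\lambda>1$, cover $[\aL,\aH]$ by consecutive disjoint intervals $A_j$ of length $a=\lambda^{-1/2}$. Let $p_j=P(A_j)$, ignoring intervals with $p_j=0$, and let $Q_j$ be the law of $Z$ given $X\in A_j$. Take $c=\log p_j$ on $A_j$. Since $Q\ge p_jQ_j$, we have $e^\xi\le W_X(Z)/Q_j(Z)$ for $X\in A_j$. So \eqref{eq:chi} gives $\E e^\xi\le e^{1/\aL}$.

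For the lower tail, concavity and subadditivity of the square root give
\[
\E e^{-\xi/2}=\sum_jp_j^{-1/2}\int_{A_j}\sum_z\sqrt{W_x(z)Q(z)}\,P(dx)
\le\sum_{j,k}\sqrt{p_jp_k}\sum_z\sqrt{Q_j(z)Q_k(z)} .
\]
The Poisson generating function gives $\log\E[e^{\pm aZ}|X=x]\le\pm a(sx-t)+K$. Since $a^2s=u$, for $j\le k$ we obtain
\[
\sum_z\sqrt{Q_j(z)Q_k(z)}\le\bigl(\E_{Q_j}e^{aZ}\ \E_{Q_k}e^{-aZ}\bigr)^{1/2}\le Ke^{-u(k-j)/2}.
\]
Now $u\ge u_-/2$ and $2\sqrt{p_jp_k}\le p_j+p_k$, so $\E e^{-\xi/2}\le K$. The two exponential moments give $\E\xi^2\le K$.

{\em (d)} For $\lambda\le1$, use (a), (c) and $\tau\le\lambda$. For $\lambda>1$, use the maximum entropy bound for a given mean: both informations are at most
\begin{equation}\label{eq:HB}
H(B)\le1+\log(1+\lambda\aH).
\end{equation}

{\em The one-jump channel.} Here (c) is trivial. Let $w=u(1-\lambda X)+(1-u)(1-\lambda\beta)$ be the probability of no jump, and $\bar w=\E w$. Direct calculation gives
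\begin{equation}\label{eq:onejump}
\cI=\lambda u\Psi(P)+S,\qquad S=\E\Bigl[w\log\frac w{\bar w}\Bigr],\qquad \partial_uS=\E\Bigl[(\partial_uw)\log\frac w{\bar w}\Bigr].
\end{equation}
Since $0<w\le1$, we have $\Var(w)/2\le S\le\Var(w)/\bar w$, with $\Var(w)=\lambda^2u^2\Var X$.

If $\lambda\max(\aH,\beta)\le\frac12$, then $w\ge\frac12$ and $|\partial_uw|\le K\lambda$, which gives (a), (b) and (d). Otherwise $\ell\ge1/K$, so (a) and (d) follow from $\cI\le\log3$. In that case (b) follows from $|\partial_uw|\le w/\min(u,1-u)$ and $\E[w\,|\log(w/\bar w)|]\le2/e$.
\end{IEEEproof}

\subsection{As $\tau\to0$, IID inputs approach capacity uniformly in $n$}\label{sec:uniform}

Lemma~\ref{lem:drift} forces the input used near a state $u$ to hold the population near $u$ on average. Lemma~\ref{lem:step} shows that such an input yields at most about $F(\lambda)$ nats per step. Making this precise gives our main result.

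\begin{prop}\label{prop:uniform}
Let $0<\aL<\aH$ and $\beta>0$. There is a constant $K$, depending only on these rates, with the following property. For each of the three channels, every alphabet $\cX$, and all $n\ge1$ and $\tau\le1/(2(\aH+\beta))$ for which the channel is defined,
\[
(1-K\tau^{1/3})\frac{F(n\tau)}{\tau}\ \le\ \ciid\ \le\ C\ \le\ \cfb\ \le\ (1+K\tau^{1/3})\frac{F(n\tau)}{\tau}.
\]
\end{prop}
\begin{IEEEproof}
By Lemma~\ref{lem:step}(a),
\begin{equation}\label{eq:Fsmall}
|F(\lambda)-\lambda C_1|\le K\lambda^2\qquad(\lambda\le1).
\end{equation}
We first check that $F(\lambda)\ge\ell/K$. For the one-jump channel this follows from \eqref{eq:onejump}. For independent receptors, \eqref{eq:Fsmall} covers small $\lambda$. For the remaining $\lambda$, take $P$ uniform on $\{\aL,\aH\}$. Then $\cI(u_P,P)$ is positive and continuous in $\lambda$, and it tends to $\log2$ as $\lambda\to\infty$ by the inequalities of Chebyshev and Fano.

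It therefore suffices to prove $\tau\cfb\le F+K\ell\tau^{1/3}$ and $\tau\ciid\ge F-K\ell\tau^{1/3}$. By Lemma~\ref{lem:single}, we may work with stationary laws.

{\em Case 1: $\lambda\le\min(1,\tau^{1/3})$.} Lemma~\ref{lem:step}(a),(c) and $\tau\le\lambda$ give
\[
|I_n(u,P)-\lambda u\Psi(P)|\le K(\lambda^2+\tau\sqrt\lambda)\le K\ell\tau^{1/3}
\]
for all $u$ and $P$. A stationary law has $\E d(U,X)=0$. Hence $\E U>0$, and the mixture $\bar P=\E[UP_U]/\E U$ satisfies $\E U=u_{\bar P}$. By concavity of $\Psi$,
\[
\E[U\Psi(P_U)]\le u_{\bar P}\Psi(\bar P)\le C_1 .
\]
Equality holds for the IID input whose marginal attains $C_1$. Both bounds now follow from \eqref{eq:Fsmall}.

{\em Case 2: $\lambda>\min(1,\tau^{1/3})$.} Here $\eta\le K\tau^{2/3}$ and $\tau\le K\ell\tau^{2/3}$. Let $\hat\cI(u,P)$ be $\cI$ evaluated at the point of $\cU$ nearest to $u$. It is concave in $P$, and $K\ell$-Lipschitz in $u$ by Lemma~\ref{lem:step}(b). Since $u_P\in\cU$,
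\begin{equation}\label{eq:key}
|\hat\cI(u,P)-\cI(u_P,P)|\le K\ell\,|u-u_P| .
\end{equation}
By Lemmas~\ref{lem:drift} and~\ref{lem:step}(c),(d), every stationary law satisfies
\begin{equation}\label{eq:replace}
\bigl|\E I_n(U,P_U)-\E\hat\cI(U,P_U)\bigr|\le K\tau+K\lambda/n\le K\ell\tau^{1/3}.
\end{equation}

For the lower bound, let $X\sim P$ be independent of $U$. Then $\E[d(U,X)|U]=(\beta+m_P)(u_P-U)$. So \eqref{eq:drift} with $\theta(u)=u_P-u$ gives $\E(U-u_P)^2\le K\eta$. By \eqref{eq:key} and \eqref{eq:replace}, the rate per step is at least $\cI(u_P,P)-K\ell\tau^{1/3}$. Now take the supremum over $P$.

For the upper bound, take any stationary law and put $\delta=1/\lceil\eta^{-1/2}\rceil$. Round $U$ at random to a neighboring point $V$ of the grid $\{0,\delta,\dots,1\}$, so that $\E[V|U]=U$ and $V$ is conditionally independent of $X$ given $U$. The law of $X$ given $V$ is $P^V=\E[P_U|V]$. The Lipschitz bound, concavity and \eqref{eq:key} give
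\begin{align}
\E\hat\cI(U,P_U)&\le\E\hat\cI(V,P_U)+K\ell\delta\le\E\hat\cI(V,P^V)+K\ell\delta\nonumber\\
&\le F(\lambda)+K\ell\bigl(\E|V-u_{P^V}|+\delta\bigr).\label{eq:round}
\end{align}
Let $\bar d(V)=\E[d(V,X)|V]=(\beta+m_{P^V})(u_{P^V}-V)$, with $\bar d=0$ at grid points of probability zero. Let $\theta$ be the piecewise linear interpolation of $\sgn\bar d$ on the grid. Then $\mathrm{Lip}(\theta)\le2/\delta$ and $\E[\sgn\bar d(V)|U,X]=\theta(U)$. By \eqref{eq:drift},
\[
\beta\,\E|V-u_{P^V}|\le\E\bigl[\sgn\bar d(V)\,d(V,X)\bigr]\le\E[\theta(U)d(U,X)]+K\delta\le K\Bigl(\frac\eta\delta+\delta\Bigr).
\]
The right side is at most $K\sqrt\eta\le K\tau^{1/3}$. Substituting in \eqref{eq:round} and using \eqref{eq:replace} completes the proof.
\end{IEEEproof}

We can now locate the exact range of the $n$-fold law.

\begin{cor}\label{cor:iff}
For each of the three channels, along any admissible sequence $(n,\tau)$ with $\tau\to0$,
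\[
C/(nC_1)\to1\quad\text{if and only if}\quad n\tau\to0 .
\]
Moreover, for every admissible $\lambda>0$, $F(\lambda)<\lambda C_1$ for independent receptors, whereas $F(\lambda)>\lambda C_1$ for the one-jump channel.
\end{cor}
\begin{IEEEproof}
By Proposition~\ref{prop:uniform} and \eqref{eq:Fsmall}, it suffices to show that $F(\lambda)/\lambda$ stays away from $C_1$, on the stated side, when $\lambda$ stays away from zero. For the one-jump channel, \eqref{eq:onejump} with the law attaining $C_1$ gives $F(\lambda)\ge\lambda C_1+\lambda^2/K$.

For independent receptors, \eqref{eq:HB} gives $F(\lambda)/\lambda\to0$ as $\lambda\to\infty$. So let $\lambda$ range over a compact subset of $(0,\infty)$, and put $s=\lambda u_P$. Pinsker's inequality for the event $B=0$ bounds the divergence in \eqref{eq:IB} below by
\[
2\bigl(\E e^{-sX}-e^{-sm_P}\bigr)^2\ge\tfrac12s^4e^{-2s\aH}(\Var X)^2 .
\]
Since $\Var X\ge\aL\Psi(P)$, there is a $c>0$, uniform over the compact set, such that $\cI(u_P,P)/\lambda\le y-cy^2$ with $y=u_P\Psi(P)\in[0,C_1]$. The maximum of $y-cy^2$ on that interval is less than $C_1$.
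\end{IEEEproof}

\subsection{Generalizing to fixed $\tau$}

Now fix any $\tau$ with $0<\tau\max(\aH,\beta)<1$. We consider independent receptors with $\cX=[\aL,\aH]$ and let $n\to\infty$; constants may depend on $\tau$. Put
\[
v(u,x)=ux(1-\tau x)+\sigma(1-u)\beta(1-\tau\beta),\qquad J(u,x)=\frac{u}{\sqrt{v(u,x)}},\qquad G(\lambda)=\frac12\log\frac{\lambda}{2\pi e}.
\]
Given $(u,x)$ with $u>0$, the statistic $Z=B-\sigma R$ has variance $\lambda v$. The estimate
\[
\hat X=\frac{Z+\sigma\lambda\beta(1-u)}{\lambda u}
\]
is unbiased, with variance $1/(\lambda J^2)$.

The values of $T(u,x)=u(1-\tau x)+(1-u)\tau\beta$ on $[0,1]\times\cX$ form a compact subset of $(0,1)$. Fix a compact interval $\cV\subset(0,1)$ containing them in its interior. By \eqref{eq:moments} and Chebyshev's inequality,
\begin{equation}\label{eq:inV}
\Pr(U'\notin\cV\,|\,u,x)=O(1/n)\quad\text{uniformly in }u,x .
\end{equation}
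The next lemma is a uniform version of the classical asymptotics for memoryless channels \cite{CB94}. Its upper bound uses the duality method, as in \cite{LM}. Here $h$ denotes differential entropy.

\begin{lemma}\label{lem:gauss}
Fix $b<\infty$. As $n\to\infty$, the following hold uniformly in the state $u\in\cV$, in the law $P$ of $X$, and in probability densities $q$ on $\cX$ whose logarithm is $b$-Lipschitz:
\begin{itemize}
\item[(a)] $I(X;Z)\le G(\lambda)+\E\log\bigl(J(u,X)/q(X)\bigr)+o(1)$;
\item[(b)] $h(X|Z)\le-G(\lambda)-\E\log J(u,X)+o(1)$, if $h(P)$ is finite.
\end{itemize}
Both statements also hold for the Poisson channel as $\lambda\to\infty$, with $u\in\cU$ and with $\tau=0$ in the definition of $v$.
\end{lemma}
\begin{IEEEproof}
The same argument covers binomial and Poisson counts.

{\em (a)} Given $X=x$, we have $|\E e^{\mathrm{i}\omega Z}|\le e^{-\lambda v(1-\cos\omega)}$, and $\lambda v\to\infty$ uniformly. Let $f$ be the density of $(Z-\E Z+\zeta)/\sqrt{\lambda v}$, with $\zeta$ independent and uniform on $[0,1]$. Along any sequence of parameters, the central limit theorem, Fourier inversion and dominated convergence show that $f$ tends uniformly to the standard normal density. Eventually $f\le1$, so Fatou's lemma applies to $-f\log f$. Since $h(f)=H(Z|X=x)-\frac12\log(\lambda v)$, we get, uniformly,
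\[
H(Z|X=x)\ge\tfrac12\log\bigl(2\pi e\lambda v(u,x)\bigr)-o(1).
\]
Let $[y]$ be the point of $\cX$ nearest to $y$, and put $\tilde q(y)=q([y])\exp(-\lambda^{1/4}|y-[y]|)$. Its integral over $\mathbb{R}$ is $1+o(1)$, and its logarithm is $\lambda^{1/4}$-Lipschitz for large $\lambda$. The estimate $\hat X$ lies on a lattice of spacing $1/(\lambda u)$, over which $\tilde q/(\lambda u)$ therefore sums to $1+o(1)$. By Gibbs' inequality and $\E|\hat X-X|=O(\lambda^{-1/2})$,
\[
H(Z)\le\log(\lambda u)-\E\log\tilde q(\hat X)+o(1)=\log(\lambda u)-\E\log q(X)+o(1).
\]
Subtracting the two bounds proves (a).

{\em (b)} Put $\hat J=J(u,[\hat X])$. Compare the law of $X$ given $Z$ with the normal law of mean $\hat X$ and variance $1/(\lambda\hat J^2)$:
\[
h(X|Z)\le\tfrac12\log(2\pi/\lambda)-\E\log\hat J+\tfrac12\lambda\,\E[\hat J^2(X-\hat X)^2].
\]
Both $\log J$ and $J^2$ are uniformly Lipschitz in $x$. The fourth central moment of $Z$ given $x$ is at most $3(\lambda v)^2+\lambda v$, so $\E|X-\hat X|^3=O(\lambda^{-3/2})$. Replacing $\hat J$ by $J(u,X)$ thus costs $O(\lambda^{-1/2})$, after which the last term equals $\frac12$.
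\end{IEEEproof}

At a frozen state $u$, these bounds select the Jeffreys density, proportional to $J(u,\cdot)$. But the input also moves the state, and so changes the value of later steps. To account for this, define an operator on continuous functions on $\cV$:
\begin{equation}\label{eq:operator}
(\cL g)(u)=\int_{\aL}^{\aH}J(u,x)\,g(T(u,x))\,dx .
\end{equation}

A positive eigenfunction exists by the usual argument for transfer operators \cite{PP}, which we recall. In the variable $u$, $T$ is Lipschitz with constant $\kappa=\max_x|1-\tau x-\tau\beta|<1$, and $\log J$ is Lipschitz on $\cV$ with some constant $b_0$. Fix $u_0\in\cV$. The positive functions with $g(u_0)=1$ and $\mathrm{Lip}(\log g)\le b_0/(1-\kappa)$ form a compact convex set, which the continuous map $g\mapsto\cL g/(\cL g)(u_0)$ preserves. Schauder's theorem gives $\cL g=\Lambda g$ for some $g$ in this set. As $\cL$ is a positive operator and $g$ is bounded away from zero, $\Lambda$ is the spectral radius of $\cL$.

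Put $\varphi=\log g$, extended to a Lipschitz function on $[0,1]$. As in Shannon's construction of a maximum entropy source \cite{Shannon}, define the conditional density
\[
q(x|u)=\frac{J(u,x)\,g(T(u,x))}{\Lambda\,g(u)}\qquad(u\in\cV,\ x\in\cX).
\]
Its logarithm is Lipschitz in $x$, uniformly in $u$, and
\begin{equation}\label{eq:telescope}
\log\frac{J(u,x)}{q(x|u)}=\log\Lambda+\varphi(u)-\varphi(T(u,x)).
\end{equation}

Finally, for IID $X_i\sim P$, the contracting recursion $u_i=T(u_{i-1},X_i)$ has a unique invariant law $\nu_P$, to which it converges. Let
\begin{equation}\label{eq:gamma}
\gamma=\sup_P\bigl\{h(P)+\E\log J(U,X)\bigr\},\qquad(U,X)\sim\nu_P\otimes P,
\end{equation}
with $h(P)=-\infty$ if $P$ has no density. We can now state the second result.

\begin{prop}\label{prop:fixed}
Consider the counting or labeled channel with $\cX=[\aL,\aH]$, $\aL>0$, and fixed $0<\tau<1/\max(\aH,\beta)$. As $n\to\infty$:
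\begin{itemize}
\item[(i)] both $\tau C$ and $\tau\cfb$ equal $\frac12\log\frac{n\tau}{2\pi e}+\log\Lambda+o(1)$;
\item[(ii)] $\tau\ciid=\frac12\log\frac{n\tau}{2\pi e}+\gamma+o(1)$;
\item[(iii)] the constants satisfy $\gamma<\log\Lambda$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
{\em (i)} Take the stationary law from Lemma~\ref{lem:single}. For $U\in\cV$, apply Lemma~\ref{lem:gauss}(a) with $q(\cdot|U)$. The event $U\notin\cV$ contributes $O(n^{-1}\log n)$, by \eqref{eq:inV} and $I_n\le\log(n+1)$. By \eqref{eq:telescope},
\[
\tau\cfb\le G(\lambda)+\log\Lambda+\E[\varphi(U)-\varphi(T(U,X))]+o(1).
\]
Stationarity lets us replace $\varphi(U)$ by $\varphi(U')$. The expectation is then $O(n^{-1/2})$ by \eqref{eq:moments}.

For achievability, the transmitter tracks the mean state, which needs no feedback. Starting from $u_0\in\cV$, it draws $X_i\sim q(\cdot|u_{i-1})$ and sets $u_i=T(u_{i-1},X_i)$. By \eqref{eq:moments},
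\[
\E(U_i-u_i)^2\le\kappa^2\,\E(U_{i-1}-u_{i-1})^2+1/n,\qquad\text{so}\quad\E(U_i-u_i)^2\le\kappa^{2i}+O(1/n).
\]
Since $U_{i-1}$ and $Z_i$ are functions of the output,
\[
I(X^M;Y^M)=h(X^M)-h(X^M|Y^M)\ge\sum_{i=1}^M\bigl[-\E\log q(X_i|u_{i-1})-h(X_i|U_{i-1},Z_i)\bigr].
\]
Condition on $U_{i-1}$. If it lies in $\cV$, apply Lemma~\ref{lem:gauss}(b). Otherwise bound the conditional entropy by $\log(\aH-\aL)$; for $i\ge2$ this event has probability $O(1/n)$. Then replace $J(U_{i-1},X_i)$ by $J(u_{i-1},X_i)$, using the mean square estimate above. We obtain
\begin{equation}\label{eq:ach}
\liminf_{M\to\infty}\frac{I(X^M;Y^M)}M\ge G(\lambda)+\liminf_{M\to\infty}\frac1M\sum_{i=1}^M\E\log\frac{J(u_{i-1},X_i)}{q(X_i|u_{i-1})}-o(1).
\end{equation}
By \eqref{eq:telescope} the sum telescopes, and its average tends to $\log\Lambda$.

{\em (ii)} The derivation of \eqref{eq:ach} also applies when $q(\cdot|u)$ is replaced by a fixed density of finite entropy. It gives $\liminf_n(\tau\ciid-G(\lambda))\ge\gamma$.

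Conversely, choose marginals $P_n$ whose rates are within $1/n$ of $\tau\ciid$, and let $\pi_n$ be their stationary state laws. Pass to a subsequence that attains $\limsup_n(\tau\ciid-G(\lambda))$ and along which $P_n\to P$ and $\pi_n\to\nu$ weakly. By \eqref{eq:moments}, $U'-T(U,X)\to0$ in probability. Hence $\nu$ is invariant, and $\nu=\nu_P$. For each fixed density $q$ with Lipschitz logarithm, Lemma~\ref{lem:gauss}(a) and \eqref{eq:inV} give
\[
\limsup_n\,(\tau\ciid-G(\lambda))\le\E\log J(U,X)-\E\log q(X),\qquad(U,X)\sim\nu_P\otimes P .
\]
The Donsker--Varadhan formula states that $h(P)=\inf_f\{\log\int_\cX e^f\,dx-\E f(X)\}$ over continuous $f$, and by uniform approximation over Lipschitz $f$. So the infimum over $q$ of the right side is $h(P)+\E\log J(U,X)\le\gamma$. This proves (ii), and shows that $P$ attains \eqref{eq:gamma}.

{\em (iii)} For this $P$, average \eqref{eq:telescope} under $\nu_P\otimes P$. The $\varphi$ terms cancel, leaving
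\[
\log\Lambda-\gamma=\int D\bigl(P\,\|\,q(\cdot|u)\bigr)\,\nu_P(du).
\]
Suppose this is zero. By continuity, $q(\cdot|u)$ is then the same positive density $p$, that of $P$, for all $u$ in the support $\cS$ of $\nu_P$. Since $P$ has full support, $T(\cS\times\cX)\subseteq\cS$. In particular, $\cS$ contains an interval. On $\cS\times\cX$ we have
\begin{equation}\label{eq:rigid}
\log J(u,x)+\varphi(T(u,x))-\varphi(u)=\log(\Lambda p(x)).
\end{equation}

The contraction $T_{\mathsf L}=T(\cdot,\aL)$ has fixed point $u_+$, which lies in the closed invariant set $\cS$. Iterating \eqref{eq:rigid} with $x=\aL$ gives, for $u\in\cS$,
\[
\varphi(u)-\varphi(u_+)=\Phi(u):=\sum_{k\ge0}\log\frac{J(T_{\mathsf L}^ku,\aL)}{J(u_+,\aL)} .
\]
The function $\log J(\cdot,\aL)$ is holomorphic on the strip $0<\operatorname{Re}u<1$, which $T_{\mathsf L}$ maps into itself. The series converges locally uniformly there, so $\Phi$ is analytic on $(0,1)$. Hence
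\[
\Theta(u,x)=\log J(u,x)+\Phi(T(u,x))-\Phi(u)
\]
is analytic on $(0,1)\times(0,1/\tau)$. By \eqref{eq:rigid}, $\partial_u\Theta$ vanishes on an open set, and therefore on the whole rectangle.

At $x_0=1/\tau-\beta$ we have $T(u,x_0)=\tau\beta$ and $v(u,x_0)=\beta(1-\tau\beta)(u+\sigma(1-u))$. So $e^{\Phi(u)}$ is proportional to $J(u,x_0)$, that is, to $u^{(1+\sigma)/2}$. Substituting,
\[
e^{2\Theta(u,x)}=\frac{T(u,x)}{x(1-\tau x)}\quad(\sigma=0),\qquad e^{2\Theta(u,x)}=\frac{T(u,x)^2}{v(u,x)}\quad(\sigma=1).
\]
For $x\ne x_0$, $T$ has degree exactly one in $u$, and $v$ has degree at most one. Neither expression is constant in $u$, a contradiction.
\end{IEEEproof}

The same argument describes $F$ for large $\lambda$.

\begin{cor}\label{cor:large}
For independent receptors with $\cX=[\aL,\aH]$, as $\lambda\to\infty$,
\[
F(\lambda)=\frac12\log\frac\lambda{2\pi e}+\max_P\Bigl\{h(P)+\frac12\E\log\frac{u_P}{X+\sigma m_P}\Bigr\}+o(1).
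\]
\end{cor}
\begin{IEEEproof}
With $\tau=0$, the identity $\beta(1-u_P)=u_Pm_P$ gives $J(u_P,x)^2=u_P/(x+\sigma m_P)$. The Poisson version of Lemma~\ref{lem:gauss}(b) gives the lower bound for each $P$. For the upper bound, take a weak limit $P$ of near maximizers in \eqref{eq:F}; their states converge to $u_P$. Apply Lemma~\ref{lem:gauss}(a) and minimize over $q$, as in part (ii) above.
\end{IEEEproof}

\section{Discussion}

When the time step is short compared with the receptor kinetics, the product $n\tau$ determines the capacity per step to leading order. If $n\tau$ is small, binding events rarely share an input symbol, and their contributions add as in \cite{TE-multi}. If $n\tau$ is large, many independent receptors report on the same symbol. The capacity per step then grows only as $\frac12\log(n\tau)$ with an interval alphabet, while binary inputs carry at most $\log2$. For \textit{Dictyostelium} with a step of $10$\,ms, $\tau\beta\approx0.01$ but $n\tau\beta\approx800$, far outside the range of the one-jump channel. Corollary~\ref{cor:iff} also shows that the one-jump approximation departs from $nC_1$ in the opposite direction from the receptors it approximates.

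Feedback has vanishing benefit in both limits studied here, in relative terms as $\tau\to0$ and in absolute terms as $n\to\infty$. Memory in the input is different. At fixed $\tau$ each symbol moves the population by a predictable amount, and the transmitter gains by adapting to it.

We have not found the exact capacity when $n>1$ and $\tau$ are both fixed, and we do not claim that the exponent $1/3$ is sharp. The proofs use $\aL>0$. The converse in Proposition~\ref{prop:uniform} also relies on the population state being one-dimensional, so receptors with more than two states would need a different argument.

\end{document}
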